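# Worst-Case Gains of the Adaptive Exact Penalty Design for Distributed Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the adaptive exact penalty algorithm of Zhou, Zeng, and Hong, each agent's gain integrates its constraint violation. We determine how large the gains can become on problems that need no penalty: the costs are convex and Lipschitz, all constraints are inactive at the unique optimum, and the agents start there with zero multipliers and gains. On every connected undirected graph and in every dimension $n\ge3$, the worst-case gain of agent $k$ lies between $\kappa_kM/\mu$ and $\kappa_kM/\mu+4M$. Here $L$ is the Laplacian, $\mu$ is the algebraic connectivity, $\kappa_k^2=[L^2(I+L^2)^{-1}]_{kk}$, and $M$ bounds the Euclidean norm of the Lipschitz constants. If the same flow is run with the best gain schedule that keeps the gain of agent $k$ at most $C$, the worst-case accumulated violation is $M^2/(2C\mu^2)$, up to an error of at most $M/(\mu L_{kk})$. For scalar problems with $N$ agents, 1-Lipschitz costs, and unit edge weights, the worst-case gain has order $N^{5/2}$ (for even $N$), although every gain above $N$ is exact.**

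***Index Terms*—Adaptive gain, algebraic connectivity, distributed optimization, exact penalty method, lower bound.**

## I. Introduction

Many continuous-time algorithms for distributed optimization are built on a primal–dual flow whose multipliers integrate the disagreement between neighbors [2], [3]. Constraints can be added by projection [4] or by exact penalties [5]. A penalty is exact only if its gain is large enough, and the threshold depends on data that no single agent has.

Zhou, Zeng, and Hong [1] addressed this difficulty by letting each gain grow at a rate equal to the distance from the agent to its constraint set. Other adaptive updates of exact penalties were studied by Dolgopolik [6] and, for consensus constraints, by Wang [7]. The gains in [1] never decrease and multiply a discontinuous term, so their final size matters in any implementation.

The Lyapunov function of [1] shows that the gains are bounded whenever an equilibrium exists. Combined with the standard estimate of the consensus multiplier, as in Lan *et al.* [8], it gives the bound $M/\mu$ in our setting. We know of no earlier lower bound on these gains. Network lower bounds such as those of Scaman *et al.* [9] concern running time.

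This paper shows how far the boundedness result of [1] can be improved. The agents always start at the optimum with zero multipliers.

1) For Lipschitz problems with inactive constraints in dimension $n\ge3$, the bound $M/\mu$ can be multiplied by an explicit factor $\kappa_k<1$, up to an additive $4M$, and the resulting leading term is attained. This holds for each agent of each connected graph (Theorem 4.1).

2) For the same class and the same flow, any gain schedule with a small peak must pay in accumulated violation, even if it is designed with full knowledge of the problem (Theorem 4.2).

3) For scalar problems with 1-Lipschitz costs, gains of the largest possible order $N^{5/2}$ occur on planar graphs of maximum degree three, with just two constraints, both equal to $[-1,1]$ (Theorem 4.3).

Section II collects the tools, and Section III defines the algorithm and the worst-case quantities. Section IV proves the results, and Section V concludes.

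*Notations:* $\|\cdot\|$ is the Euclidean norm, $e_k$ is the $k$th unit vector, $s_+=\max\{s,0\}$, and $\operatorname{sgn}0=0$. The distance from $z$ to $\Omega$ is $d(z,\Omega)$, and $\partial$ is the convex subdifferential. An $N\times N$ matrix acts on $x=(x_1,\dots,x_N)\in\mathbb R^{nN}$ through its Kronecker product with $I_n$. Such an $x$ has *zero sum* if $\sum_ix_i=0$.

## II. Preliminaries

Consider a connected undirected graph with $N\ge2$ vertices and weights $a_{ij}\ge0$. Let $L$ be its Laplacian, $L^+$ the pseudoinverse of $L$, and $\mu$ the smallest positive eigenvalue of $L$. The graph has *unit weights* if all $a_{ij}\in\{0,1\}$.

*Lemma 2.1 (see [10]):* With unit weights, $\mu\ge4\sin^2(\pi/(2N))\ge4/N^2$. The first inequality is an equality for the path.

For a nonempty closed convex set $\Omega$, the function $d(\cdot,\Omega)$ is convex. Its subgradients have norm at most one, and exactly one outside $\Omega$. At a point of $\Omega$, they are the normal vectors of norm at most one [1, Lemma 2.1]. For a slab $\Omega=\{z:|\nu^{\mathrm T}z|\le\delta\}$, we have $d(z,\Omega)=(|\nu^{\mathrm T}z|-\delta)_+/\|\nu\|$.

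We also use a Gronwall-type inequality.

*Lemma 2.2 (see [11, Lemma A.5]):* Let $\Delta\ge0$ be continuous on $[0,T]$ and let $A,b\ge0$. If $\Delta(t)^2\le A^2+2b\int_0^t\Delta$ on $[0,T]$, then $\Delta(T)\le A+bT$.

## III. Problem Formulation and Algorithm

### A. Problem Formulation

Agent $i$ holds a cost $f_i:\mathbb R^n\to\mathbb R$ and a closed convex set $\Omega_i\subset\mathbb R^n$. The network solves

$$\min_z\ \sum_{i=1}^Nf_i(z)\quad\text{s.t. } z\in\bigcap_{i=1}^N\Omega_i. \tag{1}$$

Two assumptions are in force throughout.

*Assumption 3.1:* The agents communicate over a connected undirected graph.

*Assumption 3.2:* Each $f_i$ is convex and $M_i$-Lipschitz, and $\sum_iM_i^2\le M^2$ for a given $M>0$.

*Definition 3.1:* Problem (1) is *slack* if $0$ is the unique minimizer of $\sum_if_i$ on $\mathbb R^n$ and is an interior point of every $\Omega_i$.

For a slack problem, $\sum_i[f_i+c_id(\cdot,\Omega_i)]$ is an exact penalty function for all gains $c_i\ge0$, including zero.

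### B. Distributed Algorithm

Write $d_i=d(x_i,\Omega_i)$. We study the flow

$$\dot x_i\in-\partial f_i(x_i)-c_i\,\partial d(x_i,\Omega_i)-(Lx)_i-(L\lambda)_i,\qquad \dot\lambda=Lx \tag{2}$$

with the gain law

$$\dot c_i=\beta d_i,\qquad c_i(0)\ge0. \tag{3}$$

The algorithm of [1] has $\beta=1$. We allow any adaptation rate $\beta>0$.

Put $\eta=(x,\lambda,c)$ and write (2)–(3) as $\dot\eta\in\mathcal F(\eta)$. Solutions are understood in the Carathéodory sense. They exist locally because $\mathcal F$ is upper semicontinuous with nonempty compact convex values [1, Lemmas 2.3 and 3.1]. We use the norm

$$\|\eta\|_\beta^2=\|x\|^2+\|\lambda\|^2+\|c\|^2/\beta$$

and its inner product.

Fix the graph, $n$, $M$, and an agent $k$. The *worst-case gain* is

$$\Gamma_k=\sup_{\text{slack problems}}\ \sup_{t\ge0}c_k(t),$$

where $\eta$ solves (2)–(3) with $\eta(0)=0$.

To cover other gain laws, let $C>0$. Call a run *$C$-admissible* if it solves (2) on $[0,\infty)$ from $x(0)=\lambda(0)=0$, with measurable, locally bounded gains $c_i(t)\ge0$ such that $c_k(t)\le C$. The *unavoidable violation* is

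$$W_k(C)=\sup_{\text{slack problems}}\ \inf_{C\text{-admissible runs}}\ \int_0^\infty\sum_{i=1}^Nd_i\,dt.$$

The infimum allows the gains to depend on the entire problem.

*Remark 3.1:* Contrary to case (a) of [1, Lemma 4.1], Lipschitz costs alone do not guarantee exact gains. Two externally tangent discs, with a linear cost that varies along their common tangent, admit none. We do not use that lemma, and we exhibit an equilibrium whenever one is needed.

## IV. Main Results

Define

$$R=\frac M\mu,\qquad B=\Big(I+\frac{L^2}{\beta}\Big)^{-1},\qquad \kappa_k=\sqrt{(BL^2)_{kk}}>0.$$

We begin with a comparison lemma. It rests on the monotonicity of saddle operators [12] and extends [1, Lemma 4.3(i)]. The feature we need is that errors with zero sum accumulate only like $\sqrt T$.

*Lemma 4.1:* Let $\eta$ solve (2)–(3) on $[0,T]$. Let $\hat\eta$ be absolutely continuous with $\hat c\ge0$, and suppose that, almost everywhere,

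$$\dot{\hat\eta}\in\mathcal F(\hat\eta)+(\rho,0,0)+\sigma,$$

where $\rho$ has zero sum, $\|\rho\|\le\bar\rho$, and $\|\sigma\|_\beta\le\bar\sigma$. Then

$$\|\eta(T)-\hat\eta(T)\|_\beta\le\|\eta(0)-\hat\eta(0)\|_\beta+\bar\rho\sqrt{T/(2\mu)}+\bar\sigma T. \tag{4}$$

*Proof:* Let $h_i\in\partial d(x_i,\Omega_i)$ and $\hat h_i\in\partial d(\hat x_i,\Omega_i)$. By convexity,

$$-(c_ih_i-\hat c_i\hat h_i)^{\mathrm T}(x_i-\hat x_i)\le-(c_i-\hat c_i)(d_i-\hat d_i).$$

In the derivative of $\frac12\|\eta-\hat\eta\|_\beta^2$, the right-hand side cancels the contribution of (3). The two terms that couple $x-\hat x$ with $\lambda-\hat\lambda$ cancel each other, and $\partial f_i$ is monotone. Let $\Delta=\|\eta-\hat\eta\|_\beta$, and let $y$ be the orthogonal projection of $x-\hat x$ onto the zero-sum vectors. Then

$$\frac{d}{dt}\Delta^2\le-2\mu\|y\|^2+2\bar\rho\|y\|+2\bar\sigma\Delta\le\frac{\bar\rho^2}{2\mu}+2\bar\sigma\Delta.$$

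Integrate and apply Lemma 2.2. ■

In particular, the distance between two solutions is nonincreasing, so solutions are unique. For any $\xi\in\mathcal F(\eta(0))$, the choice $\hat\eta\equiv\eta(0)$ gives $\|\eta(s)-\eta(0)\|_\beta\le s\|\xi\|_\beta$. Hence solutions exist for all time. Comparing $\eta(\cdot+s)$ with $\eta$ and letting $s\downarrow0$ gives

$$\|\dot\eta(t)\|_\beta\le\|\xi\|_\beta\quad\text{a.e.} \tag{5}$$

The next estimate does not depend on the gain law.

*Lemma 4.2:* For a slack problem, choose $g_i^*\in\partial f_i(0)$ with $\sum_ig_i^*=0$, and put $\lambda^*=-L^+g^*$. Every solution of (2) with nonnegative gains and $x(0)=\lambda(0)=0$ satisfies

$$\|x(t)\|^2+\|\lambda(t)-\lambda^*\|^2+2\int_0^t\sum_ic_id_i\le\|\lambda^*\|^2\le R^2. \tag{6}$$

*Proof:* Let $g_i\in\partial f_i(x_i)$ and $h_i\in\partial d(x_i,\Omega_i)$ be the selections in (2). Since $L\lambda^*=-g^*$, half the derivative of the first two terms equals

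$$-x^{\mathrm T}(g-g^*)-x^{\mathrm T}Lx-\sum_ic_ih_i^{\mathrm T}x_i.$$

This is at most $-\sum_ic_id_i$, because $0\in\Omega_i$ implies $h_i^{\mathrm T}x_i\ge d_i$. Finally, $\|\lambda^*\|\le\|g^*\|/\mu\le R$. ■

We now bound an individual gain. The constraints may be active here, and the initial state is arbitrary.

*Lemma 4.3:* Let $\eta^*$ be an equilibrium of (2)–(3) with $c^*\ge0$, and let $\xi\in\mathcal F(\eta(0))$. Then $c_k(t)\le\max\{c_k(0),K\}$ for all $t$, where

$$K=\kappa_k\|\eta(0)-\eta^*\|_\beta+3\|c^*\|+2M+\sqrt2\,\|\xi\|_\beta.$$

*Proof:* With $h_i$ the selection in (2), put $r_i=(c_i-c_i^*)_+h_i$. By Lemma 4.1,

$$\|\lambda-\lambda^*\|^2+\|r\|^2/\beta\le\|\eta(0)-\eta^*\|_\beta^2.$$

Subtract the equilibrium equation from (2), and use $Lx=\dot\lambda$, $\|c_ih_i-r_i\|\le c_i^*$, and (5). This gives, almost everywhere,

$$r=-L(\lambda-\lambda^*)+q,\qquad\|q\|\le2\|c^*\|+2M+\sqrt2\,\|\xi\|_\beta.$$

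Therefore

$$r=B\big(r+L^2r/\beta\big)=Bq-BL(\lambda-\lambda^*)+BL^2r/\beta.$$

We have $\|B\|\le1$ and $\|BLe_k\|^2+\|BL^2e_k\|^2/\beta=\kappa_k^2$. The Cauchy–Schwarz inequality in block $k$ yields

$$\|r_k\|\le\|q\|+\kappa_k\|\eta(0)-\eta^*\|_\beta.$$

Whenever $\dot c_k>0$, we have $\|h_k\|=1$, and so $c_k\le c_k^*+\|r_k\|\le K$. Thus $\dot c_k=0$ almost everywhere on $\{t:c_k(t)>K\}$. ■

The first two lower bounds use one family of problems. Let $n\ge3$, and denote the first three coordinates of $z\in\mathbb R^n$ by $u,v,w$. Fix $M_0\in(0,M)$ and put $R_0=M_0/\mu$. Choose $\psi\in\mathbb R^N$ with $L\psi=\mu\psi$ and $\|\psi\|=M_0$. For $\epsilon,\tau,\delta>0$, define

$$
\begin{aligned}
f_i(z)&=\max\{\psi_iv,\ -\epsilon\psi_i^2u/\mu^2\}+\delta\|z\|,\\
\Omega_k&=\{z:|w+\tau u|\le\delta\},\qquad\Omega_i=\{z:|w|\le\delta\}\quad(i\ne k).
\end{aligned} \tag{7}
$$

Since $\sum_i\psi_i=0$, we have $\sum_if_i(z)\ge\delta\|z\|$, with equality at $0$. For small $\epsilon$, the function $f_i$ is $(|\psi_i|+\delta)$-Lipschitz. Hence (7) is a slack problem satisfying Assumption 3.2 when $\epsilon$ and $\delta$ are small.

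*Theorem 4.1:* Under Assumptions 3.1 and 3.2, for every $n\ge3$, every $\beta>0$, and every agent $k$,

$$\frac{\kappa_kM}{\mu}\le\Gamma_k\le\frac{\kappa_kM}{\mu}+4M.$$

The upper bound also holds for $n=1,2$.

*Proof:* *Upper bound:* Apply Lemma 4.3 with $\eta^*=(0,\lambda^*,0)$ and $\xi=(-g^*,0,0)$, where $g^*$ and $\lambda^*$ are as in Lemma 4.2.

*Lower bound:* Use (7) with $\tau=\epsilon R_0/\kappa_k$ and $\delta=\epsilon^2$. We let $\epsilon\to0$ with the graph, $\beta$, and $M_0$ fixed. Put

$$y=-\frac{R_0}{\kappa_k}Be_k,\qquad p=-L^2y.$$

Since $I-B=BL^2/\beta$,

$$y+\frac{R_0}{\kappa_k}e_k=\frac p\beta,\qquad p_k=\kappa_kR_0,\qquad\tau p_k=\epsilon R_0^2. \tag{8}$$

Let $\omega=\epsilon R_0\sqrt{2/N}$, $T=\pi/\omega$, and $\theta(t)=(1-\cos\omega t)/2$. On $[0,T]$, the function $\theta$ increases from $0$ to $1$, with $\dot\theta=O(\epsilon)$ and

$$N\ddot\theta=\epsilon^2R_0^2(1-2\theta). \tag{9}$$

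Define a comparison trajectory by

$$
\begin{aligned}
\hat x_i&=\big(\dot\theta/\epsilon,\ -\dot\theta\psi_i/\mu^2,\ \dot\theta y_i+\delta\operatorname{sgn}p_i\big),\\
\hat\lambda_i&=\big(0,\ -\theta\psi_i/\mu,\ \theta(Ly)_i\big),\qquad\hat c_i=\theta|p_i|,
\end{aligned} \tag{10}
$$

with any further coordinates equal to zero. We compute its residual in each equation.

i) We have $\dot{\hat\lambda}=L\hat x+O(\epsilon^2)$.

ii) By (8), the linear form that defines $\Omega_i$ takes the value $\dot\theta p_i/\beta+\delta\operatorname{sgn}p_i$ at $\hat x_i$. Hence $d(\hat x_i,\Omega_i)=\dot\theta|p_i|/\beta$ for $i\ne k$. For $i=k$, this value is divided by $\sqrt{1+\tau^2}$. So (3) holds up to $O(\epsilon^2)$.

iii) By the same computation, we may choose the distance subgradients $\hat h_i=(0,0,\operatorname{sgn}p_i)$ for $i\ne k$ and $\hat h_k=(\tau,0,1)/\sqrt{1+\tau^2}$. The two entries of the maximum in (7) agree at $\hat x_i$. Thus $\partial f_i(\hat x_i)$ contains a vector of the form

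$$\big(-(1-\theta)\epsilon\psi_i^2/\mu^2,\ \theta\psi_i,\ 0\big)+O(\epsilon^2).$$

Also, $(L\hat\lambda)_i=(0,-\theta\psi_i,-\theta p_i)$. The terms of order one cancel, and the residual in the $x_i$-equation is $\rho_i+O(\epsilon^2)$, where

$$\rho_i=\Big(\frac{\ddot\theta}{\epsilon}-(1-\theta)\frac{\epsilon\psi_i^2}{\mu^2}+\theta\epsilon R_0^2\,(e_k)_i,\ \ -\frac{\dot\theta\psi_i}{\mu},\ \ \dot\theta(Ly)_i\Big). \tag{11}$$

All entries of $\rho$ are $O(\epsilon)$. The first coordinates sum to zero by (9). The second and third sum to zero because $\psi$ and $Ly$ do.

Lemma 4.1 therefore applies with $\bar\rho=O(\epsilon)$, $\bar\sigma=O(\epsilon^2)$, $T=O(1/\epsilon)$, and $\hat\eta(0)=O(\epsilon^2)$. It gives $\|\eta(T)-\hat\eta(T)\|_\beta=O(\sqrt\epsilon)$, so

$$c_k(T)\ge\kappa_kR_0-O(\sqrt\epsilon).$$

Let $\epsilon\to0$, and then let $M_0\to M$. ■

*Remark 4.1:* The Laplacian does not damp a motion shared by all agents, so the coordinate $u$ acts as a flywheel. It takes up the energy $\|\lambda^*\|^2$ in (6) and passes it, almost without loss, to the tilted constraint of agent $k$.

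*Remark 4.2:* The zero initial state is only a normalization. By Lemma 4.1, starting from $\eta_0$ changes each gain by at most $\sqrt\beta\|\eta_0\|_\beta$. This covers the positive initial gains required in [1].

We next ask what a different gain law can achieve.

*Theorem 4.2:* Under Assumptions 3.1 and 3.2, for every $n\ge3$, every agent $k$, and every $C>0$,

$$\frac{R^2}{2C}-\frac{R}{L_{kk}}\le W_k(C)\le\frac{R^2}{2C}.$$

*Proof:* For the upper bound, take $c_i\equiv C$ in (6).

For the lower bound, use (7) with $\tau=\epsilon^2$ and $\delta=\epsilon^3$. Consider any $C$-admissible run, and let $V$ be its accumulated violation. All estimates below are uniform over such runs. Write $u_i,v_i,w_i$ for the coordinates of $x_i$, write $\lambda^u,\lambda^v,\lambda^w$ for the corresponding parts of $\lambda$, and put $\bar u=\frac1N\sum_iu_i$. Taking $g_i^*=(0,\psi_i,0)$ in (6) gives

$$\|x\|\le R,\qquad\|\lambda^u\|\le R,\qquad\|\lambda^w\|\le R. \tag{12}$$

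i) *The mean $\bar u$ becomes large.* Consider (2)–(3) in the $(u,v)$-plane, with no constraints, zero gains, and costs given by the maxima in (7). The $(u,v,\lambda^u,\lambda^v)$-part of our run solves this auxiliary system up to a residual of norm at most $\tau C+\sqrt N\delta=O(\epsilon^2)$.

Now take the first two coordinates of $\hat x$ and $\hat\lambda$ in (10), this time with

$$\theta=1-\cos\omega t,\qquad\omega=\epsilon R_0/\sqrt N,\qquad T=\pi/(2\omega).$$

Their residual in the auxiliary system consists of the first two coordinates of (11), without the term containing $e_k$. It is $O(\epsilon)$, and it has zero sum because $N\ddot\theta=\epsilon^2R_0^2(1-\theta)$. By Lemma 4.1, both trajectories are within $O(\sqrt\epsilon)$ of the exact auxiliary solution at time $T$. Hence

$$\bar u(T)=R_0/\sqrt N+O(\sqrt\epsilon).$$

ii) *The mean decreases slowly.* Every subgradient of a maximum in (7) has a nonpositive $u$-component. Only the penalty of agent $k$ acts on $u$. Summing the $u$-equations therefore gives

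$$\dot{\bar u}\ge-b,\qquad b=\tau C/N+\delta.$$

Put $T'=T+\bar u(T)/b=O(\epsilon^{-2})$. Then

$$\tau\int_T^{T'}\bar u\,dt\ge\frac{\tau\,\bar u(T)^2}{2b}=\frac{R_0^2}{2C}+o(1).$$

By (12), $\tau\int_0^T|\bar u|\,dt=O(\epsilon)$. Moreover, $\int_0^{T'}(u_k-\bar u)\,dt=(L^+\lambda^u(T'))_k=O(1)$. Thus

$$\tau\int_0^{T'}u_k\,dt\ge\frac{R_0^2}{2C}-o(1). \tag{13}$$

iii) *The constraints must be violated.* The slab formula gives $w_k+\tau u_k\le\delta+\sqrt{1+\tau^2}\,d_k$ and $-w_j\le\delta+d_j$ for $j\ne k$. Hence

$$\frac{\dot\lambda_k^w}{L_{kk}}=w_k-\sum_{j\ne k}\frac{a_{kj}}{L_{kk}}w_j\le-\tau u_k+2\delta+\sqrt{1+\tau^2}\sum_id_i.$$

Integrate over $[0,T']$ and use (12), (13), and $\delta T'=O(\epsilon)$ to obtain

$$\sqrt{1+\tau^2}\,V\ge\frac{R_0^2}{2C}-\frac R{L_{kk}}-o(1).$$

Let $\epsilon\to0$, and then let $M_0\to M$. ■

*Remark 4.3:* When $C/(L_{kk}R)\to0$, constant gains are asymptotically optimal for this tradeoff. If $C<L_{kk}R/2$, there is a slack problem on which no $C$-admissible run keeps every agent in its own set.

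The problems in (7) have very thin constraint sets. We now show that the worst order of growth also occurs in one dimension, with constraints that have a fixed margin. In this case the graph supplies the amplification.

Take two paths $1,\dots,m$ and $1',\dots,m'$, and join $j$ to $j'$ for $j=1,\dots,\ell$. With unit weights, this graph $\mathcal G_{m,\ell}$ is planar and has maximum degree at most three. Let $b=e_1-e_{1'}$. Let $g_1=g_{1'}=0$, and let $g_j=1$ and $g_{j'}=-1$ for $j\ge2$.

*Lemma 4.4:* For all large $m$, there is $\ell=O(\log m)$ such that, on $\mathcal G_{m,\ell}$,

$$\|L^+b\|\le2,\qquad b^{\mathrm T}(L^+)^2g\ge\frac{(m-\ell)^3}{6\sqrt m}.$$

The Appendix contains the proof.

*Theorem 4.3:* Let $n=1$, $\beta=1$, and $\eta(0)=0$. Consider connected graphs with unit weights and convex 1-Lipschitz costs.

i) If $0$ solves (1), with active or inactive constraints, then $\|c(t)\|\le\frac12N^{5/2}+2N$ for all $t$.

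ii) For every sufficiently large even $N$, there is a slack problem on a planar graph of maximum degree three for which some gain exceeds $N^{5/2}/400$. Two agents have $\Omega_i=[-1,1]$, and the others have $\Omega_i=\mathbb R$.

*Proof:* i) Choose $g_i^*\in\partial f_i(0)$ such that $\nu=-\sum_ig_i^*$ is normal to $\bigcap_i\Omega_i$ at $0$. Since the sets are intervals, $\nu$ is normal to some $\Omega_j$ at $0$. Put

$$q=g^*+\nu e_j,\qquad\lambda^*=-L^+q,\qquad c^*=|\nu|e_j.$$

Then $(0,\lambda^*,c^*)$ is an equilibrium and $\|c^*\|\le N$. The vector $q$ has zero sum, and $\sum_i|q_i|\le2N$.

Summing $L\lambda^*=-q$ over an upper level set of $\lambda^*$ shows that $\lambda^*$ changes by at most $N$ along any edge. Its entries thus have mean zero and lie in an interval of length $N^2$, so $\|\lambda^*\|\le\frac12N^{5/2}$. Lemma 4.1 gives $\|c(t)\|\le\|\lambda^*\|+2\|c^*\|$.

ii) Let $N=2m$ and use the graph of Lemma 4.4. Agents $1$ and $1'$ have the cost $|z|$ and the set $[-1,1]$. Every other agent $i$ has the cost $g_iz$ and no constraint. The total cost is $2|z|$, so the problem is slack.

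By (6), the trajectory is bounded. Let $C$ be the larger of the two limiting gains. We have

$$\dot x=-g-r-Lx-L\lambda,$$

where $r(t)$ is supported on $\{1,1'\}$ and has entries bounded by $C+1$. Put

$$s=\frac1{50m^2},\qquad X=\int_0^\infty e^{-st}x\,dt,\qquad\bar r=s\int_0^\infty e^{-st}r\,dt.$$

Taking Laplace transforms gives

$$X=-G(g+\bar r),\qquad G=(s^2I+sL+L^2)^{-1}.$$

For $i\in\{1,1'\}$, we have $|x_i|\le1+\dot c_i$, and hence $|b^{\mathrm T}X|\le2/s+2C$. The vector $Gb$ changes sign when the two paths are exchanged. Therefore

$$|b^{\mathrm T}G\bar r|\le(C+1)\,b^{\mathrm T}Gb\le(C+1)\|L^+b\|^2\le4(C+1).$$

Combining the two estimates,

$$b^{\mathrm T}Gg\le6C+4+100m^2. \tag{14}$$

For each positive eigenvalue $\alpha$ of $L$,

$$0\le1-\frac{\alpha^2}{s^2+s\alpha+\alpha^2}\le\frac s\alpha\le\frac1{50},$$

because $\mu\ge1/m^2$ by Lemma 2.1. Also, $\|L^+g\|\le\sqrt2\,m^{5/2}$. Since $b$ and $g$ have zero sum, Lemma 4.4 gives

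$$b^{\mathrm T}Gg\ge b^{\mathrm T}(L^+)^2g-\frac{\|L^+b\|\,\|L^+g\|}{50}\ge\Big(\frac16-\frac{2\sqrt2}{50}-o(1)\Big)m^{5/2}.$$

Here $\frac16-\frac{2\sqrt2}{50}>0.11$. By (14), $C\ge m^{5/2}/60>N^{5/2}/400$ for large $m$. ■

For comparison, every common gain above $N$ is exact for the problems of Theorem 4.3. Indeed, the total cost is $N$-Lipschitz, and intersecting intervals satisfy $d(z,\bigcap_i\Omega_i)=\max_id(z,\Omega_i)$.

*Remark 4.4:* The lower bounds concern the flow (2), and changing its multiplier term can help. Replace $(L\lambda)_i$ by $\lambda_i$, as in Kia *et al.* [13], and keep $\eta(0)=0$. For a slack problem, the computation in Lemma 4.2 then shows that

$$\|x\|^2+(\lambda+g^*)^{\mathrm T}L^+(\lambda+g^*)+\|c\|^2/\beta$$

is nonincreasing. Hence $\|c\|\le M\sqrt{\beta/\mu}$.

We close the section by evaluating Theorem 4.1 for unit weights and $n\ge3$.

*Example 4.1:* The Cauchy–Schwarz inequality gives $L_{kk}^2\le\kappa_k^2(B^{-1})_{kk}$, and so

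$$\frac{\beta L_{kk}^2}{\beta+L_{kk}^2+L_{kk}}\le\kappa_k^2<\beta. \tag{15}$$

For $\beta\le1$, this implies $\sqrt{\beta/3}\le\kappa_k<\sqrt\beta$. Slower adaptation therefore reduces the leading term only in proportion to $\sqrt\beta$. For the algorithm of [1], every agent of every graph has $\Gamma_k\ge M/(\sqrt3\,\mu)$.

*Example 4.2:* Let $\beta=1$. Attach $D=\lfloor\sqrt N\rfloor$ leaves to a vertex $k$ of a path with $N-D$ vertices. By (15), $\kappa_k\to1$. Extend the first nonconstant eigenvector of the path by giving each leaf the value at $k$. Its Rayleigh quotient, after centering, shows that $\mu\le\pi^2/(N-D)^2$. Together with Lemma 2.1 and Theorem 4.1, this yields

$$\max_{\text{graphs on }N\text{ vertices}}\ \max_k\ \Gamma_k=(1+o(1))\frac{MN^2}{\pi^2}.$$

## V. Conclusion

For slack Lipschitz problems in dimension at least three, we determined the worst-case gain of the adaptive exact penalty algorithm to within $4M$, for every agent of every connected undirected graph. We also showed that, in the same flow, substantially smaller gains force a large accumulated violation in the worst case. With 1-Lipschitz costs and unit weights, gains of order $N^{5/2}$ already occur for scalar problems. The sharp value on a prescribed graph in dimensions one and two remains open.

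## Appendix
## Proof of Lemma 4.4

On vectors of the form $(z,-z)$, the Laplacian of $\mathcal G_{m,\ell}$ acts as $(Hz,-Hz)$. Here $H$ is the Laplacian of the path $1,\dots,m$ with $2$ added to its first $\ell$ diagonal entries. It is positive definite with nonpositive off-diagonal entries, so $H^{-1}$ is entrywise nonnegative. We have

$$L^+b=(\varphi,-\varphi),\qquad L^+g=(\zeta,-\zeta),$$

where $\varphi=H^{-1}e_1$ and $\zeta=H^{-1}(0,1,\dots,1)^{\mathrm T}\ge0$.

i) Define $q_{-1}=q_0=1$ and $q_{j+1}=4q_j-q_{j-1}$, and put $D_j=q_j-q_{j-1}$. By induction, $q_{j+1}\ge3q_j$ for $j\ge0$. For $j\ge1$, it follows that $D_j\ge2q_{j-1}$ and $D_{j+1}=4D_j-D_{j-1}\le4D_j$.

Let $\ell$ be the least index with $D_\ell\ge\sqrt m$. For large $m$, we have $2\le\ell=O(\log m)$ and $D_\ell\le4\sqrt m$. We claim that

$$\varphi_j=q_{(\ell-j)_+}/D_\ell.$$

The first row of $H\varphi=e_1$ reads $3q_{\ell-1}-q_{\ell-2}=D_\ell$, which follows from the recurrence. Rows $2,\dots,\ell$ are the recurrence itself. The remaining rows hold because the proposed vector is constant for $j\ge\ell$.

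Thus $\varphi_j\le3^{1-j}/2$ for $j\le\ell$, and $\varphi_j\ge1/(4\sqrt m)$ for every $j$. In particular,

$$\|L^+b\|^2=2\|\varphi\|^2\le2\Big(\frac9{32}+\frac m{D_\ell^2}\Big)\le4.$$

ii) For $\ell\le j<m$, summing rows $j+1,\dots,m$ of the equation for $\zeta$ gives $\zeta_{j+1}-\zeta_j=m-j$. Since $\zeta\ge0$,

$$\sum_{j=1}^m\zeta_j\ge\sum_{j=\ell}^{m-1}(m-j)^2\ge\frac{(m-\ell)^3}{3}.$$

Therefore $b^{\mathrm T}(L^+)^2g=2\varphi^{\mathrm T}\zeta\ge(m-\ell)^3/(6\sqrt m)$. ■
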